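\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ff}{\mathbf f}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{Dimension and Optimal Wasserstein Stability in Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

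\begin{abstract}
We study how stable an accurate regression method can be when its training
distribution is perturbed in the first Wasserstein distance. For kernel ridge
regression with regularization parameter $\lambda$ and fits of RKHS norm $B$,
Eckstein, Iske and Trabs bound the Lipschitz constant by a multiple of
$B/\sqrt\lambda$, and they give a lower bound of order $1/\sqrt\lambda$. We determine
the best constant among all methods of the same accuracy. For a Sobolev kernel of order
$s>1+D/2$, $s\ge2$, on a $D$-dimensional cube, its exact order is
$B^{(D-1)/(2s-1)}/\sqrt\lambda$. Kernel ridge regression has order $B/\sqrt\lambda$ in
every dimension and is therefore polynomially less stable than necessary. For the
Gaussian and Mat\'ern kernels in dimension $D\ge B^2$, in contrast, no method improves
on $B/\sqrt\lambda$. We also obtain matching bounds on the stability of sample based
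estimators which converge at the usual nonparametric rate.
\end{abstract}

\section{Introduction}

The inputs of a regression are often the outputs of an earlier step, such as a
dimensionality reduction, a quantization or a learned embedding. A small change in
that step moves every training point by a small amount. The Wasserstein distance
$W_1$ is a natural measure for such changes, and one would like the fitted function to
be Lipschitz continuous in $W_1$ with a small constant. A method which ignores its
data has constant zero, so the constant has to be weighed against accuracy. This paper
determines the optimal balance.

\medskip
Our starting point is the stability theorem of \citet[Section~2.3]{EIT}, on which
their analysis of kernel regression after PCA is built. Let $f_{\lambda,\rho}$ be the
kernel ridge regression fit to a distribution $\rho$, in a reproducing kernel Hilbert
space (RKHS) $\cH$. The theorem implies
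\begin{equation}\label{eq:EIT}
 \|f_{\lambda,\rho}-f_{\lambda,\rho'}\|_{L^2(\rho_X)}
 \le C\,\frac{B}{\sqrt\lambda}\,W_1(\rho,\rho')
 \qquad\text{if }\|f_{\lambda,\rho'}\|_\cH\le B\text{ and }B\ge1 .
\end{equation}
The norm $B$ can be as large as $\lambda^{-1/2}$. An example in the same section
gives the lower bound $\lambda^{-1/2}$ for the Lipschitz constant, which leaves a gap
between $\lambda^{-1/2}$ and $\lambda^{-1}$. The factor $B$ matters in their
application: their rate for the two-step procedure is stated on an event on which the
fit has bounded Lipschitz and supremum norms.

Two questions arise. Is the factor $B$ needed for kernel ridge regression, and is it
needed for every method which is equally accurate? A five-point example shows that the
first answer is yes, already on the line (Proposition~\ref{prop:krr}). The second
answer depends on the dimension. Let $\Lambda^*(\lambda,B)$ be the smallest Lipschitz
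constant among all methods whose risk is within $\lambda B^2$ of that of every
function of norm at most $B$. Kernel ridge regression is one such method. Our main
result, Theorem~\ref{thm:main}, states that for a Sobolev space of order $s$ in
dimension $D$,
\[
 \Lambda^*(\lambda,B)\asymp\frac{B^{\theta}}{\sqrt\lambda},
 \qquad \theta=\frac{D-1}{2s-1},
\]
with no logarithmic factors. The exponent vanishes on the line. For a fixed Mat\'ern
kernel it tends to one as $D\to\infty$, so the optimal constants stretch across the
whole gap. Theorem~\ref{thm:ends} shows that \eqref{eq:EIT} cannot be improved by any
method once $D\ge B^2$, whereas for the Gaussian kernel in fixed dimension $B$ can be
replaced by a power of $\log B$. Theorem~\ref{thm:sample} carries the exponent
$\theta$ over to estimators which are only required to converge at the usual
nonparametric rate.

The dimension enters through $D-1$ for a geometric reason. A function of norm $B$ can
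have slope of order $B$, but it then stays within the range of the outputs only near
a hypersurface. There, a shift of the inputs by $1/B$ changes the regression function
by a constant. The ball of radius $B$ has room for $B^{2\theta}$ independent shifts
along the hypersurface. Their transport costs add up as in $\ell^1$, while their
effects on the fit add up as in $\ell^2$, and this costs a factor $B^\theta$. The
matching method works on cubes of a critical size. On each cube it averages over
near-minimizers of a convex loss in the polynomial directions, and it minimizes in
all other directions.

\medskip
Stability of kernel methods is classically studied under replacement of one
observation or in total variation \citep[see, e.g.,][]{BE,CXZ}. The question closest
in spirit to ours is that of \citet{CLB}, who derive minimax risks, also for
nonparametric regression, under a constraint on the influence of single observations.
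That constraint does not take into account how far an observation moves, which is the
source of the effect studied here. \citet{CDPW} study Lipschitz constraints on
nonlinear approximation in normed spaces. Another line of work bounds the risk under
perturbed data: see \citet{BHW} for kernel regression with predicted inputs, and
\citet{CD} and \citet{NK} for Wasserstein perturbations in linear regression. Risk
bounds compare two fits only down to the level of their errors, whereas a Lipschitz
bound also controls arbitrarily small perturbations. To our knowledge, no lower bound
for $\Lambda^*$ and no improvement on the order in \eqref{eq:EIT} were known.

Several ingredients are borrowed. The lower bound uses the inequality of
\citet{Enflo} for maps from the discrete cube into a Hilbert space. The convex loss
is the matching loss of \citet{AHW}. Drawing a random near-minimizer in order to gain
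stability is familiar from the exponential mechanism \citep{MT} and from Lipschitz
continuous algorithms \citep{KY}. Kernel methods on small cubes are studied, for
instance, by \citet{MS}.

\medskip
Section~\ref{sec:kernel} fixes the setting and settles the case of kernel ridge
regression. Section~\ref{sec:main} treats arbitrary methods: Sobolev kernels in
Section~\ref{subsec:sobolev}, high dimensions and the Gaussian kernel in
Section~\ref{subsec:ends}, and finite samples in Section~\ref{subsec:sample}.
Section~\ref{sec:proofs} contains the proofs.

\medskip
We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_D$ for the standard basis and
$\|f\|_\Lip$ for the Lipschitz constant of $f$. A bar denotes clipping,
$\bar u:=\max\{-1,\min\{1,u\}\}$. Unless stated otherwise, the positive constants $c$
and $C$ depend only on the kernel and the dimension, and they may change from line to
line. The relation $a\asymp b$ means $cb\le a\le Cb$.

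\section{Kernel Regression: Accuracy and Stability}\label{sec:kernel}

Subsection~\ref{subsec:setting} defines the quantity that we study.
Subsection~\ref{subsec:krr} shows that \eqref{eq:EIT} is sharp for kernel ridge
regression.

\subsection{Setting}\label{subsec:setting}

Let $\cX=[-1,1]^D$ and $\cY=[-1,1]$. The space $\cZ=\cX\times\cY$ carries the metric
$|x-x'|+|y-y'|$, and $W_1$ is the corresponding Wasserstein distance. For a finite
measure $\rho$ on pairs $(x,y)$ with input marginal $\rho_X$, put
\[
 \|f\|_\rho:=\|f\|_{L^2(\rho_X)},\qquad R_\rho(f):=\int(f(x)-y)^2\,\rho(dx,dy).
\]
If $\rho$ is a distribution, its regression function is $f_\rho(x)=\E[Y|X=x]$, and
$R_\rho(f)-R_\rho(f_\rho)=\|f-f_\rho\|_\rho^2$. We work throughout under the kernel
condition of \citet{EIT}, excluding only the constant kernel.

\begin{assumption}\label{ass:kernel}
The kernel $K(x,x')=\phi(|x-x'|)$ is positive semidefinite on $\R^D$. The function
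$\phi$ is not constant, $\phi(0)=1$, and $1-\phi(r)\le L^2r^2/2$ for all $r\ge0$.
\end{assumption}

Let $\cH$ be the RKHS of $K$ on $\cX$. Its elements satisfy $\|f\|_\infty\le\|f\|_\cH$
and $\|f\|_\Lip\le L\|f\|_\cH$. Kernel ridge regression is the map
\[
 \rho\mapsto f_{\lambda,\rho}:=\argmin_{f\in\cH}\,R_\rho(f)+\lambda\|f\|_\cH^2 .
\]

\begin{definition}
A \emph{rule} $F$ assigns a bounded measurable function $F(\rho)\colon\cX\to\R$ to
every distribution $\rho$ on $\cZ$. Its \emph{stability constant} is
\[
 \Lambda(F):=\sup_{\rho\ne\rho'}\frac{\|F(\rho)-F(\rho')\|_\rho}{W_1(\rho,\rho')} .
\]
The rule is \emph{$(\lambda,B)$-accurate} if
\begin{equation}\label{eq:accurate}
 R_\rho(F(\rho))\le\inf_{\|f\|_\cH\le B}R_\rho(f)+\lambda B^2\qquad\text{for all }\rho .
\end{equation}
We denote by $\Lambda^*(\lambda,B)$ the infimum of $\Lambda(F)$ over all such rules.
\end{definition}

Kernel ridge regression is $(\lambda,B)$-accurate by its definition. To relate $B$ to
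the usual regularity parameter $\beta\in(0,1]$ of \citet{SHS} and \citet{EIT}, let
\[
 \mathcal P_\beta:=\Big\{\rho:\ \min_{f\in\cH}\|f-f_\rho\|_\rho^2+t\|f\|_\cH^2\le t^\beta
 \ \text{ for all }t\in(0,1]\Big\}.
\]
For $\rho\in\mathcal P_\beta$, $\lambda\le1$ and $B=\lambda^{-(1-\beta)/2}$ we have
$\|f_{\lambda,\rho}\|_\cH\le B$, and \eqref{eq:accurate} gives
$\|F(\rho)-f_\rho\|_\rho^2\le2\lambda^\beta$. Thus an accurate rule retains the
approximation order of kernel ridge regression.

If $\lambda B^2\ge1$, the zero rule is accurate. Our lower bounds concern the range
\begin{equation}\label{eq:range}
 B\ge B_0,\qquad 0<\lambda B^2\le 1/128,
\end{equation}
where $B_0\ge1$ is a sufficiently large constant.

\subsection{Sharpness for Kernel Ridge Regression}\label{subsec:krr}

\begin{proposition}\label{prop:krr}
Under Assumption~\ref{ass:kernel}, for all $(\lambda,B)$ in the range
\eqref{eq:range} there are distributions $\rho\ne\rho'$, supported on at most five
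points, such that $\|f_{\lambda,\rho}\|_\cH\le B$, $\|f_{\lambda,\rho'}\|_\cH\le B$ and
\[
 \|f_{\lambda,\rho}-f_{\lambda,\rho'}\|_\rho\ \ge\
 \|\bar f_{\lambda,\rho}-\bar f_{\lambda,\rho'}\|_\rho\ \ge\
 c\,\frac{B}{\sqrt\lambda}\,W_1(\rho,\rho').
\]
Moreover, kernel ridge regression with a parameter $\lambda'>4\lambda$, clipped or
not, fails to be $(\lambda,B)$-accurate. The constants $c$ and $B_0$ depend only on
$\phi$.
\end{proposition}

The choice $B\asymp\lambda^{-1/2}$ shows that the stability constant of kernel ridge
regression has exact order $\lambda^{-1}$ as $\lambda\to0$. This holds for every
kernel and in every dimension. Neither additional smoothness of the kernel, nor
clipping, nor a different tuning improves the order in \eqref{eq:EIT}.

\section{Optimal Stability and Dimension Dependence}\label{sec:main}

We now allow arbitrary rules. They need not be linear in the outputs or take values
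in $\cH$.

\subsection{Sobolev Kernels}\label{subsec:sobolev}

\begin{assumption}\label{ass:sobolev}
The RKHS of $K$ on $\R^D$ is the Sobolev space $H^s(\R^D)$, with an equivalent norm,
where $s=\nu+D/2$ and $\nu>1$.
\end{assumption}

Mat\'ern kernels and Wendland kernels of smoothness $\nu>1$ are examples
\citep[Chapter~10]{Wendland}. We put
\[
 \theta:=\frac{D-1}{2s-1}=\frac{D-1}{2\nu+D-1}\in[0,1).
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:kernel} and~\ref{ass:sobolev} hold.
\begin{itemize}
\item[(i)] In the range \eqref{eq:range} we have
$\Lambda^*(\lambda,B)\ge cB^\theta/\sqrt\lambda$. This remains true if
\eqref{eq:accurate} and the Lipschitz bound are required only for finitely supported
distributions whose regression function has a version of $\cH$-norm at most $B$.
\item[(ii)] If $s\ge2$, then $\Lambda^*(\lambda,B)\le CB^\theta/\sqrt\lambda$ for all
$B\ge1$ and $\lambda>0$.
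\end{itemize}
\end{theorem}

The condition $s\ge2$ is automatic for $D\ge2$. In contrast to \eqref{eq:EIT}, the
rule in (ii) satisfies its Lipschitz bound for all pairs of distributions, with no
condition on the fits.

The same length $h\asymp B^{-2/(2s-1)}$ appears in both parts. In (i) it is the
smallest spacing at which bumps of constant height can be placed along a hyperplane
at total norm $B$. In (ii) it is the size of the cubes. On one cube, a steep fit can
amplify a perturbation beyond the claimed order only through polynomials of degree
less than $s$. These form a space of bounded dimension, and averaging over that space
removes the amplification (Lemma~\ref{lem:local}). Averaging costs accuracy on each
cube in which the target crosses the output range steeply, and Lemma~\ref{lem:steep}
shows that the total cost is no larger than that of a single hypersurface.

\begin{example}
Dimensionality reduction improves the attainable stability. Let
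$P\colon\cX\to[-1,1]^d$ be a fixed $1$-Lipschitz map, and let $\tilde\rho$ be the law
of $(P(X),Y)$. Passing from $\rho$ to $\tilde\rho$ does not increase Wasserstein
distances. If $F$ is the rule of Theorem~\ref{thm:main}(ii) in dimension $d$, then
$\rho\mapsto F(\tilde\rho)\circ P$ is accurate for the reduced problem, and its
exponent is at most $(d-1)/(2\nu+d-1)$. The experiments of \citet{EIT} use $D=10$,
$d=2$ and, among others, a Wendland kernel with $\nu=3/2$. For this kernel the optimal
constant drops from $B^{3/4}/\sqrt\lambda$ to $B^{1/4}/\sqrt\lambda$. Kernel ridge
regression has order $B/\sqrt\lambda$ before and after the reduction.
\end{example}

\subsection{High Dimensions and the Gaussian Kernel}\label{subsec:ends}

The constants in Theorem~\ref{thm:main} depend on $D$. The first part of the next
result is uniform in the dimension.

\begin{theorem}\label{thm:ends}
Let $\phi$ satisfy Assumption~\ref{ass:kernel} in every dimension, let $D\ge2$, and
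let $(\lambda,B)$ lie in the range \eqref{eq:range}.
\begin{itemize}
\item[(i)] With constants $c$, $C$ and $B_0$ which depend only on $\phi$,
\[
 c\,\frac{\min\{\sqrt D,B\}}{\sqrt\lambda}\le\Lambda^*(\lambda,B)\le C\,\frac B{\sqrt\lambda}.
\]
\item[(ii)] If $\phi(r)=e^{-r^2}$, then
$\Lambda^*(\lambda,B)\le C_D(\log 2B)^D/\sqrt\lambda$, where $C_D$ depends only on $D$.
\end{itemize}
\end{theorem}

Hence \eqref{eq:EIT} is the best dimension-free bound that any accurate method can
satisfy. For the Gaussian kernel and $B\asymp\lambda^{-1/2}$, both ends of the gap in
\citet{EIT} occur: the optimal constant is $\lambda^{-1/2}$ up to logarithms in fixed
dimension, and it is of order $\lambda^{-1}$ for $D\ge1/\lambda$.

\subsection{Sample Based Estimators}\label{subsec:sample}

An estimator can generalize well without satisfying \eqref{eq:accurate} on its
training sample. We show that this freedom does not lower the exponent.

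An estimator maps a sample $S\in\cZ^n$, with empirical distribution $\rho_S$, to a
function $\hat f_S$. Its stability constant $\Lambda_n$ is the smallest number such
that
\[
 \|\hat f_S-\hat f_{S'}\|_{\rho_S}\le\Lambda_nW_1(\rho_S,\rho_{S'})
 \qquad\text{for all }S,S'\in\cZ^n .
\]
Put $\alpha:=D/(2s)$, $\lambda_n:=n^{-1/(\alpha+\beta)}$ and
$\eps_n^2:=\lambda_n^\beta$. Then $\eps_n^2=n^{-2\beta s/(2\beta s+D)}$ is the
classical rate for smoothness $\beta s$. We say that a sequence of estimators
\emph{attains the rate} if
\[
 \lim_{t\to\infty}\limsup_{n\to\infty}\sup_{\rho\in\mathcal P_\beta}
 \rho^{\otimes n}\big(\|\hat f_S-f_\rho\|_\rho>t\eps_n\big)=0,
\]
where outer probability is used if necessary.

\begin{theorem}\label{thm:sample}
Let Assumptions~\ref{ass:kernel} and~\ref{ass:sobolev} hold, let $\beta\in(0,1)$, and
put
\[
 \gamma:=\frac{1+(1-\beta)\theta}{2(\alpha+\beta)} .
\]
\begin{itemize}
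\item[(i)] Every sequence of estimators which attains the rate satisfies
$\liminf_n n^{-\gamma}\Lambda_n>0$.
\item[(ii)] If $s\ge2$ and $\beta s>1/2$, there is a sequence which attains the rate
and satisfies $\Lambda_n\le Cn^\gamma$.
\end{itemize}
\end{theorem}

For comparison, \eqref{eq:EIT} with $\lambda=\lambda_n$ and
$B=\lambda_n^{-(1-\beta)/2}$ gives the same formula with $\theta$ replaced by $1$.

\begin{remark}
We have only the lower bound in two cases: $D=1$ with $3/2<s<2$, and $\beta s\le1/2$
in Theorem~\ref{thm:sample}. The optimal rule uses the value of $B$, and we make no
claim about its computational cost.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof for Section~\ref{sec:kernel}}

For $r\in(0,1]$ define $\kappa_r:=\frac12\big(K(re_1,\cdot)-K(-re_1,\cdot)\big)\in\cH$.
Then
\begin{equation}\label{eq:kappa}
 \|\kappa_r\|_\cH^2=\frac{1-\phi(2r)}2\le L^2r^2,\qquad
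 \langle\kappa_r,\kappa_t\rangle_\cH=\frac{\phi(t-r)-\phi(t+r)}2\quad(r\le t).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:krr}]
By Bochner's theorem and Assumption~\ref{ass:kernel}, the even extension of $\phi$ is
the characteristic function of a law with finite, positive variance. Thus
$\phi\in C^2$, $1-\phi(r)\asymp r^2$ near zero, and we can fix $t\in(0,1]$ with
$\phi'(t)\ne0$. By \eqref{eq:kappa}, both $\|\kappa_r\|_\cH$ and
$|\langle\kappa_r,\kappa_t\rangle_\cH|$ are of order $r$ as $r\to0$. For large $B$ we
can therefore choose $r<t$ such that $\|\kappa_r\|_\cH=1/B$ and such that the squared
cosine $\zeta$ of the angle between $\kappa_r$ and $\kappa_t$ is at least $c$.

For $m,q\ge0$ with $m+q\le1$, let
\[
 \rho_{m,q}:=\frac m2\big(\delta_{(re_1,1)}+\delta_{(-re_1,-1)}\big)
 +\frac q2\big(\delta_{(te_1,0)}+\delta_{(-te_1,0)}\big)+(1-m-q)\delta_{(0,0)} .
\]
The regularized risk is invariant under $f\mapsto-f(-\,\cdot)$, so its unique
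minimizer is odd. For odd $f$ it equals
$m(\langle f,\kappa_r\rangle_\cH-1)^2+q\langle f,\kappa_t\rangle_\cH^2+\lambda\|f\|_\cH^2$.
The normal equation gives
\begin{equation}\label{eq:tau}
 f_{\lambda,\rho_{m,q}}(\pm re_1)=\pm\frac\tau{1+\tau},\qquad
 \tau=\frac m\lambda\Big(\|\kappa_r\|_\cH^2
 -\frac{q\langle\kappa_r,\kappa_t\rangle_\cH^2}{\lambda+q\|\kappa_t\|_\cH^2}\Big).
\end{equation}
Take $m=\lambda B^2$, $q=\lambda/\|\kappa_t\|_\cH^2$, $\rho=\rho_{m,0}$ and
$\rho'=\rho_{m,q}$. We have $m+q\le1$ if $B_0$ is large, and
$W_1(\rho,\rho')\le q\le C\lambda$. Comparison with $f=0$ shows that both fits have
squared norm at most $m/\lambda=B^2$. In \eqref{eq:tau} we get $\tau=1$ for $\rho$ and
$\tau=1-\zeta/2$ for $\rho'$. At $\pm re_1$ the two fits thus lie in $[-1,1]$ and
differ by at least $\zeta/8$. Hence
\[
 \|\bar f_{\lambda,\rho}-\bar f_{\lambda,\rho'}\|_\rho\ge\frac\zeta8\sqrt\lambda B
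 \ge c\,\frac B{\sqrt\lambda}W_1(\rho,\rho').
\]
Finally, let $\lambda'>4\lambda$ and $m=\min\{1,\lambda'B^2\}$. Under $\rho_{m,0}$, the
function $B^2\kappa_r$ has norm $B$ and risk zero. For the fit with parameter
$\lambda'$ we have $\tau\le1$, so its risk, clipped or not, is at least
$m/4>\lambda B^2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}: The Lower Bound}

Let $\omega$ range over $\{-1,1\}^N$, and let $\omega^i$ be $\omega$ with the $i$th
sign changed. An \emph{$(N,r,B)$-configuration} consists of distinct points
$x_0,x_1^\pm,\dots,x_N^\pm\in\cX$ and functions $f_\omega\in\cH$ such that
\[
 |x_i^+-x_i^-|\le2r,\qquad\|f_\omega\|_\cH\le B,\qquad f_\omega(x_0)=0,\qquad
 f_\omega(x_i^\pm)=\pm\frac12+\frac{\omega_i}4 .
\]

\begin{lemma}\label{lem:cube}
Suppose that an $(N,r,B)$-configuration exists, and let $0<\eps^2\le1/128$. Then there
are finitely supported distributions $\rho_\omega$ with regression functions $f_\omega$
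such that every rule with $\|F(\rho_\omega)-f_\omega\|_{\rho_\omega}\le\eps$ for all
$\omega$ satisfies
\[
 \max_{\omega,i}\frac{\|F(\rho_\omega)-F(\rho_{\omega^i})\|_{\rho_\omega}}
 {W_1(\rho_\omega,\rho_{\omega^i})}\ge\frac{\sqrt N}{128\,r\eps}.
\]
\end{lemma}

\begin{proof}
Put $m:=128\eps^2$. Under $\rho_\omega$, let $(X,Y)=(x_0,0)$ with probability $1-m$.
Let $X=x_i^\pm$ with probability $\frac mN(\frac12\mp\frac{\omega_i}4)$, and in this
case let $Y\in\{-1,1\}$ have mean $f_\omega(x_i^\pm)$. The pair $\{x_i^+,x_i^-\}$ has
mass $m/N$. Conditionally on this pair, the mean of $Y$ is
\[
 \Big(\frac12-\frac{\omega_i}4\Big)\Big(\frac12+\frac{\omega_i}4\Big)
 +\Big(\frac12+\frac{\omega_i}4\Big)\Big(-\frac12+\frac{\omega_i}4\Big)=0 .
\]
The conditional law of $Y$ on the pair therefore does not depend on $\omega_i$. We can
thus couple $\rho_\omega$ and $\rho_{\omega^i}$ by keeping $Y$ fixed and moving $X$
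only within the $i$th pair. This gives
\begin{equation}\label{eq:edge}
 W_1(\rho_\omega,\rho_{\omega^i})\le2rm/N .
\end{equation}
Let $\xi$ put mass $m/(4N)$ on each point $x_i^\pm$. It is dominated by the input
marginal of every $\rho_\omega$, and
$\|f_\omega-f_{-\omega}\|_{L^2(\xi)}=\sqrt{m/8}=4\eps$.

For any family $(F_\omega)$ in $L^2(\xi)$, with Walsh coefficients $\hat F_A$, and for
uniformly distributed $\omega$, we have Enflo's inequality
\[
 \E\|F_\omega-F_{-\omega}\|^2=4\sum_{|A|\text{ odd}}\|\hat F_A\|^2
 \le4\sum_A|A|\,\|\hat F_A\|^2=\sum_{i=1}^N\E\|F_\omega-F_{\omega^i}\|^2 .
\]
Together with the triangle inequality, this shows that
\begin{equation}\label{eq:enflo}
 \max_\omega\|F_\omega-f_\omega\|_{L^2(\xi)}\le\eps
 \quad\Longrightarrow\quad
 \max_{\omega,i}\|F_\omega-F_{\omega^i}\|_{L^2(\xi)}\ge\frac{2\eps}{\sqrt N}.
\end{equation}
Apply this to $F_\omega=F(\rho_\omega)$ and divide by \eqref{eq:edge}.
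\end{proof}

We will use the following estimate twice. For fixed $\psi\in C_c^\infty(\R^D)$,
$h\in(0,1]$ and $v_z\in H^s(\R^D)$,
\begin{equation}\label{eq:bumps}
 \Big\|\sum_{z\in\mathbb Z^D}(\psi v_z)(\cdot/h-z)\Big\|_{H^s(\R^D)}^2
 \le C_\psi\,h^{D-2s}\sum_{z\in\mathbb Z^D}\|v_z\|_{H^s(\R^D)}^2 .
\end{equation}
For integer $s\ge0$ this follows from scaling and the bounded overlap of the supports.
Interpolating the linear map $(v_z)\mapsto\sum_z(\psi v_z)(\cdot/h-z)$ between two
integer orders gives the general case.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $r>0$ be small and $h:=r^{2/(2s-1)}$. Since $s>3/2$, we may assume $4r\le h\le1$.
Let $z_1,\dots,z_N$ be the points $z\in\{0\}\times\mathbb Z^{D-1}$ with $hz\in\cX$, so
that $N\asymp h^{1-D}=r^{-2\theta}$. Put $x_i^\pm:=hz_i\pm re_1$ and $x_0:=e_1$.

Fix $\psi_0,\psi\in C_c^\infty(\R^D)$ as follows. The function $\psi_0$ equals one on
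$[-\frac14,\frac14]\times[-1,1]^{D-1}$ and vanishes at $e_1$. The function $\psi$
equals one on $[-\frac14,\frac14]^D$ and is supported in $(-\frac12,\frac12)^D$. Then
\[
 f_\omega(x):=\frac{\langle x,e_1\rangle}{2r}\,\psi_0(x)
 +\frac14\sum_{i=1}^N\omega_i\,\psi(x/h-z_i)
\]
takes the values required of a configuration. By \eqref{eq:bumps},
\[
 \|f_\omega\|_\cH\le C\big(r^{-1}+(Nh^{D-2s})^{1/2}\big)\le C\big(r^{-1}+h^{1/2-s}\big)\le C_1/r .
\]
For $B\ge B_0$, the choice $r=C_1/B$ thus yields an $(N,r,B)$-configuration with
\begin{equation}\label{eq:config}
 r\asymp B^{-1},\qquad N\asymp B^{2\theta}.
\end{equation}
A $(\lambda,B)$-accurate rule satisfies the hypothesis of Lemma~\ref{lem:cube} with
$\eps=\sqrt\lambda B$. Its stability constant is therefore at least
$cB^{1+\theta}/\eps=cB^\theta/\sqrt\lambda$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}: The Optimal Rule}

We first construct a rule on a single closed cube $Q$. For $h\in(0,1]$, functions
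$\varphi$ on $Q$ or on $Q\times\cY$, and finite measures $\mu,\mu'$ on $Q\times\cY$, put
\[
 \|\varphi\|_{(h)}:=\max\{\|\varphi\|_\infty/h,\ \|\varphi\|_\Lip\},\qquad
 w_h(\mu,\mu'):=\sup_{\|\varphi\|_{(h)}\le1}\int\varphi\,d(\mu-\mu').
\]
The measures may have different masses.

\begin{lemma}\label{lem:local}
Let $E$ be a separable Hilbert space of functions on $Q$, with an orthogonal
decomposition $E=E_0\oplus E_1$ where $k:=\dim E_0<\infty$. Let $\Gamma,G,a_0>0$, and
suppose that
\begin{equation}\label{eq:hyp}
 \|f\|_{(h)}\le\Gamma\|f\|_E\quad(f\in E),\qquad
 G\|g\|_\infty\le\Gamma\|g\|_E\quad(g\in E_1).
\end{equation}
Put $\mathcal C:=\{f\in E:\|f\|_\Lip\le G\}$. To every finite measure $\mu$ on
$Q\times\cY$ one can assign a probability measure $\pi_\mu$ on $E$ with the following
properties.
\begin{itemize}
\item[(i)] For $\pi_\mu$-almost every $f$,
\[
 R_\mu(\bar f)+\|f\|_E^2\le\inf_{f^\circ\in\mathcal C}
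 \big\{R_\mu(f^\circ)+2\|f^\circ\|_E^2\big\}+a_0^2 .
\]
\item[(ii)] The average $T(\mu):=\int\bar f\,\pi_\mu(df)$ satisfies
$\|T(\mu)-T(\mu')\|_\mu\le200(k+1)\,\Gamma\,w_h(\mu,\mu')$.
\end{itemize}
\end{lemma}

The point of the lemma is that the slope bound $G$ enters \eqref{eq:hyp} only on $E_1$.

\begin{proof}
We write $\|\cdot\|$ for $\|\cdot\|_E$ and $\Pi$ for the orthogonal projection onto
$E_0$.

\emph{Step 1: The loss.} For $u\in\R$ and $y\in\cY$ let
$\ell(u,y):=2\int_0^u(\bar v-y)\,dv$. Then $\ell(u,y)+y^2=2\int_y^u(\bar v-y)\,dv$.
Since clipping is nondecreasing and $1$-Lipschitz,
\begin{gather}
 (\bar u-y)^2\le\ell(u,y)+y^2\le(u-y)^2,\label{eq:sandwich}\\
 \ell(u,y)-\ell(u_0,y)-2(\bar u_0-y)(u-u_0)=2\int_{u_0}^u(\bar v-\bar u_0)\,dv
 \ge(\bar u-\bar u_0)^2.\label{eq:convex}
\end{gather}
Define $J(f):=\int\ell(f(x),y)\,d\mu+\|f\|^2$. Its derivative at $f_0$ is
$DJ(f_0)[g]=2\int(\bar f_0-y)g\,d\mu+2\langle f_0,g\rangle$, and \eqref{eq:convex} gives
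\begin{equation}\label{eq:growth}
 J(f)-J(f_0)\ge DJ(f_0)[f-f_0]+\|\bar f-\bar f_0\|_\mu^2+\|f-f_0\|^2 .
\end{equation}
Primes will denote the objects which belong to $\mu'$. We have $\ell(0,y)=0$,
$|\partial_u\ell|\le4$ and $|\partial_y\ell|=2|u|$. Since $h\le1$, the function
$(x,y)\mapsto\ell(f(x),y)$ has $\|\cdot\|_{(h)}$-norm at most $4\|f\|_{(h)}$. Hence
\begin{equation}\label{eq:perturb}
 |J(f)-J'(f)|\le\zeta\|f\|,\qquad\text{where }\zeta:=4\Gamma w_h(\mu,\mu').
\end{equation}

\emph{Step 2: The near-minimizers.} Let $f_1$ and $f_2$ minimize $J$ and
$J+\|\cdot\|^2$ over the closed convex set $\mathcal C$, with minimal values $v_1$ and
$v_2$. Define $a>0$ and $\mathcal N$ by
\[
 a^2:=v_2-v_1+a_0^2,\qquad \mathcal N:=\{f\in\mathcal C:J(f)-v_1\le a^2\}.
\]
Every $f\in\mathcal N$ satisfies $J(f)\le v_2+a_0^2$. By \eqref{eq:sandwich}, it thus
satisfies the inequality in (i). By \eqref{eq:growth} and the optimality of $f_1$,
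\begin{equation}\label{eq:growth1}
 \|\bar f-\bar f_1\|_\mu^2+\|f-f_1\|^2\le J(f)-v_1\qquad(f\in\mathcal C).
\end{equation}
In particular $a^2\ge v_2-v_1\ge\|f_2-f_1\|^2+\|f_2\|^2\ge\|f_1\|^2/2$. Therefore
\begin{equation}\label{eq:norms}
 \|f_2\|\le a,\qquad\|f_1\|\le\sqrt2\,a,\qquad\|f\|\le3a\quad(f\in\mathcal N).
\end{equation}

The set $\mathcal N$ is closed, bounded and convex, so $\Omega:=\Pi\mathcal N$ is
compact and convex. It has nonempty interior in $E_0$. Indeed, $\mathcal C$ contains a
ball $\mathcal B$ of $E$, and $(1-t)f_1+t\mathcal B\subseteq\mathcal N$ for small $t>0$
because $a>0$. Let $U$ be the uniform distribution on $\Omega$, which is a point mass
if $k=0$. For $p\in\Pi\mathcal C$ let
\[
 f_p:=\argmin\{J(f):f\in\mathcal C,\ \Pi f=p\}.
\]
The map $p\mapsto f_p$ is measurable: by strong convexity, it is the pointwise limit as
$t\to\infty$ of the minimizers of $J(f)+t\|\Pi f-p\|^2$ over $\mathcal C$, and these are
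continuous in $p$. We define $\pi_\mu$ as the law of $f_p$ for $p\sim U$. Since
$f_p\in\mathcal N$ for $p\in\Omega$, claim (i) holds.

\emph{Step 3: Perturbing $U$.} By \eqref{eq:perturb} and \eqref{eq:norms},
$v_2'\le v_2+\zeta a$ and $v_1\le v_1'+\sqrt2\,\zeta a'$. Hence
$a'^2-a^2\le2\zeta(a+a')$, and by symmetry $|a-a'|\le2\zeta$. For $f\in\mathcal N'$ it
follows that
\[
 J(f)-v_1\le v_2'+a_0^2+3\zeta a'-v_1\le a^2+4\zeta a+6\zeta^2\le b^2,
 \qquad b:=a+3\zeta .
\]
This has two consequences. First, $J(f_p)-v_1\le b^2$ for all
$p\in\Omega\cup\Omega'$, and \eqref{eq:growth1} gives
\begin{equation}\label{eq:diam}
 \|\bar f_p-\bar f_1\|_\mu\le b\qquad(p\in\Omega\cup\Omega').
\end{equation}
Second, by convexity of $J$, the homothety with center $f_1$ and ratio $(a/b)^2$ maps
$\mathcal N\cup\mathcal N'$ into $\mathcal N$. Thus
$\vol(\Omega)\ge(a/b)^{2k}\vol(\Omega\cup\Omega')$. The total variation distance between
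$U$ and the uniform distribution on $\Omega\cup\Omega'$ is therefore at most
$1-(a/b)^{2k}\le6k\zeta/b$. The same argument applies to $U'$, with
$b':=a'+3\zeta\ge b/3$ in place of $b$. Hence the total variation distance between $U$
and $U'$ is at most $24k\zeta/b$. With \eqref{eq:diam} we conclude that
\begin{equation}\label{eq:part1}
 \Big\|\int\bar f_p\,d(U-U')\Big\|_\mu=\Big\|\int(\bar f_p-\bar f_1)\,d(U-U')\Big\|_\mu
 \le48k\zeta .
\end{equation}

\emph{Step 4: Perturbing $f_p$.} Fix $p\in\Omega'$ and put $g:=f_p-f_p'$, which lies in
$E_1$. By optimality, $J(f_p)\le J(f_p')$ and $DJ'(f_p')[g]\ge0$. Applying
\eqref{eq:growth} at $f_0=f_p'$ gives
\[
 \|\bar f_p-\bar f_p'\|_\mu^2+\|g\|^2\le DJ'(f_p')[g]-DJ(f_p')[g]
 =2\int(\bar f_p'-y)\,g\,d(\mu'-\mu).
\]
Since $\|\bar f_p'\|_\Lip\le G$ and $|\bar f_p'-y|\le2$, assumption \eqref{eq:hyp} yields
\[
 \|(\bar f_p'-y)g\|_{(h)}\le G\|g\|_\infty+2\|g\|_{(h)}\le3\Gamma\|g\| .
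\]
The right-hand side of the previous display is thus at most
$\frac32\zeta\|g\|\le\|g\|^2+\zeta^2$. Hence $\|\bar f_p-\bar f_p'\|_\mu\le\zeta$.
Finally,
\[
 T(\mu)-T(\mu')=\int\bar f_p\,d(U-U')+\int(\bar f_p-\bar f_p')\,dU',
\]
and by \eqref{eq:part1} the norm of this function is at most $(48k+1)\zeta$. This
proves (ii).
\end{proof}

Next we introduce the grid. For $h\in(0,1]$ let $Q_z:=hz+[-h,h]^D$, and let $I$ be the
set of $z\in\mathbb Z^D$ for which $Q_z$ meets $\cX$. Then $|I|\le Ch^{-D}$. Write
$|f|_{s,Q}$ for the Sobolev--Slobodeckij seminorm of order $s$ on $Q$. As the cubes
have bounded overlap, $\sum_z|f|_{s,Q_z}^2\le C\|f\|_{H^s(\R^D)}^2$. Let $\Pi_Q$ be the
$L^2(Q)$-projection onto the polynomials of degree less than $s$, on which
$|\cdot|_{s,Q}$ vanishes. For $s>1+D/2$ and $Q=[-1,1]^D$, the Sobolev embedding and the
Bramble--Hilbert lemma \citep[see][for fractional orders]{DS} give
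\begin{equation}\label{eq:BH}
 \|f\|_{C^1(Q)}\le C\|f\|_{H^s(Q)}\le C\big(\|\Pi_Qf\|_{L^2(Q)}+|f|_{s,Q}\big).
\end{equation}
Rescaling from $Q_z$ to $[-1,1]^D$ multiplies the seminorm of order $s$ by
$h^{s-D/2}=h^\nu$.

\begin{lemma}\label{lem:steep}
Let $s>1+D/2$, $s\ge2$ and $f\in H^s(\R^D)$. Put $G_z:=\max_{Q_z}|\nabla f|$ and
$I_f:=\{z\in I:\min_{Q_z}|f|\le1\}$. Then
\[
 \sum_{z\in I_f}G_z^2\le C\big(h^{-D-2}+h^{1-D}\|f\|_{H^s(\R^D)}^2\big).
\]
\end{lemma}

\begin{proof}
We first show that for $t>0$ and $A_t:=\{|f|\le t|\nabla f|\}$,
\begin{equation}\label{eq:layer}
 \int_{A_t}|\nabla f|^2\,dx\le Ct\|f\|_{H^2(\R^D)}^2 .
\end{equation}
The function $u:=\max\{-t|\nabla f|,\min\{f,t|\nabla f|\}\}$ belongs to $H^1(\R^D)$ and
satisfies $|u|\le t|\nabla f|$. Almost everywhere, $\nabla u=\nabla f$ on $A_t$ and
$|\nabla u|\le t|\nabla^2f|$ outside $A_t$. The identity
$\int\nabla u\cdot\nabla f=-\int u\,\Delta f$ therefore gives
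\[
 \int_{A_t}|\nabla f|^2\,dx\le t\int|\nabla f|\,\big(|\Delta f|+|\nabla^2f|\big)\,dx,
\]
and \eqref{eq:layer} follows from the Cauchy--Schwarz inequality.

Let $o_z:=\max_{x,x'\in Q_z}|\nabla f(x)-\nabla f(x')|$. Rescale $Q_z$ to $[-1,1]^D$,
subtract the best affine $L^2$-approximation, and apply \eqref{eq:BH} together with
the Poincar\'e inequality. This yields
\[
 h^2o_z^2\le C\big(h^{4-D}|f|_{2,Q_z}^2+h^{2s-D}|f|_{s,Q_z}^2\big),
 \qquad\text{so}\qquad\sum_{z\in I}o_z^2\le Ch^{2-D}\|f\|_{H^s(\R^D)}^2 .
\]
The cubes with $G_z\le\max\{1/h,2o_z\}$ thus contribute no more than claimed. On any
other cube with $z\in I_f$ we have $|\nabla f|\ge G_z/2$ and
\[
 |f|\le1+2\sqrt D\,hG_z\le t|\nabla f|,\qquad t:=(2+4\sqrt D)h .
\]
Such a cube lies in $A_t$ and satisfies $G_z^2\le Ch^{-D}\int_{Q_z}|\nabla f|^2$. Summing
over these cubes and using \eqref{eq:layer} completes the proof.
\end{proof}

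\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $h:=B^{-2/(2s-1)}$ and $\Gamma_0:=B^\theta/\sqrt\lambda$. Then
\begin{equation}\label{eq:scales}
 h^{-(D-1)/2}=Bh^\nu=B^\theta,\qquad h^{-3}\le h^{1-2s}=B^2,
\end{equation}
where the inequality uses $s\ge2$. Fix $C_0$ such that every $f\in\cH$ has an extension
to $\R^D$ whose $H^s$-norm and Lipschitz constant are at most $C_0\|f\|_\cH$.

\emph{Construction.} For $z\in I$, equip $E=H^s(Q_z)$ with the norm
\[
 \|f\|_z^2:=\lambda h^{-3}\|\Pi_{Q_z}f\|_{L^2(Q_z)}^2+\lambda|f|_{s,Q_z}^2 .
\]
By \eqref{eq:BH} this is an equivalent Hilbert norm. Let $E_0$ be the space of
polynomials of degree less than $s$, whose dimension depends only on $s$ and $D$. Its
orthogonal complement $E_1$ is the kernel of $\Pi_{Q_z}$. For $p\in E_0$ and $g\in E_1$,
rescaling \eqref{eq:BH} and using \eqref{eq:scales} and $\nu>1$ gives
\begin{align*}
 \|p\|_{(h)}&\le Ch^{-1-D/2}\|p\|_{L^2(Q_z)}=C\Gamma_0\|p\|_z,\\
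 \|g\|_{(h)}&\le Ch^{\nu-1}|g|_{s,Q_z}\le C\Gamma_0\|g\|_z,\\
 B\|g\|_\infty&\le CBh^\nu|g|_{s,Q_z}=C\Gamma_0\|g\|_z .
\end{align*}
Hence Lemma~\ref{lem:local} applies with $G:=C_0B$, $\Gamma:=C\Gamma_0$ and
$a_0^2:=\lambda h^{D-3}$. Denote the resulting measures and averages by $\pi^z_\mu$ and
$T_z(\mu)$. The functions $\chi_z(x):=\prod_{j=1}^D(1-|x_j/h-z_j|)_+$, $z\in I$, form a
partition of unity on $\cX$, and $\chi_z$ vanishes outside the interior of $Q_z$. We
define
\begin{equation}\label{eq:rule}
 F(\rho):=\sum_{z\in I}\chi_z\,T_z(\chi_z\rho).
\end{equation}

\emph{Stability.} By Jensen's inequality and Lemma~\ref{lem:local}(ii),
\[
 \|F(\rho)-F(\rho')\|_\rho
 \le\Big(\sum_z\|T_z(\chi_z\rho)-T_z(\chi_z\rho')\|_{\chi_z\rho}^2\Big)^{1/2}
 \le C\Gamma_0\sum_zw_h(\chi_z\rho,\chi_z\rho').
\]
The last sum is the supremum of $\int\sum_z\chi_z\varphi_z\,d(\rho-\rho')$ over all
families with $\|\varphi_z\|_{(h)}\le1$. Each function $\chi_z\varphi_z$, extended by
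zero, is $(1+\sqrt D)$-Lipschitz. By bounded overlap and convexity of $\cZ$, their sum
is $C$-Lipschitz. The supremum is thus at most $CW_1(\rho,\rho')$, and
$\Lambda(F)\le C\Gamma_0$.

\emph{Accuracy.} Let $\|f\|_\cH\le B$, and extend $f$ as above. For $z\in I_f$ let
$f_z^\circ$ be the restriction of $f$ to $Q_z$. On every other cube, either $f>1$
throughout or $f<-1$ throughout, and we let $f_z^\circ$ be the constant $1$ or $-1$
accordingly. In all cases $\|f_z^\circ\|_\Lip\le G$ and
$R_{\chi_z\rho}(f_z^\circ)\le R_{\chi_z\rho}(f)$. For $z\in I_f$ we have
$\|f^\circ_z\|_\infty\le1+ChG_z$. Lemma~\ref{lem:steep} and \eqref{eq:scales} therefore
give
\[
 \sum_{z\in I}\big(2\|f_z^\circ\|_z^2+a_0^2\big)
 \le C\lambda\Big(h^{-3}+h^{D-1}\sum_{z\in I_f}G_z^2+\sum_{z\in I}|f|_{s,Q_z}^2\Big)
 \le C\lambda B^2 .
\]
For a family $\ff=(f_z)_{z\in I}$ put $u_\ff:=\sum_z\chi_z\bar f_z$ and
$\|\ff\|^2:=\sum_z\|f_z\|_z^2$. Then $F(\rho)$ is the mean of $u_\ff$ under
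$\bigotimes_z\pi^z_{\chi_z\rho}$. By Jensen's inequality and Lemma~\ref{lem:local}(i),
almost every $\ff$ satisfies
\begin{equation}\label{eq:basic}
 R_\rho(u_\ff)+\|\ff\|^2\le\sum_z\big(R_{\chi_z\rho}(\bar f_z)+\|f_z\|_z^2\big)
 \le R_\rho(f)+C_2\lambda B^2 .
\end{equation}
Averaging shows that $F$ is $(C_2\lambda,B)$-accurate. It remains to run the
construction with $\lambda/C_2$ in place of $\lambda$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}: Further Kernels and Finite Samples}

\begin{proof}[Proof of Theorem~\ref{thm:ends}]
In this proof $c$, $C$ and $C_1$ depend only on $\phi$.

\emph{Lower bound.} By Schoenberg's theorem, $\phi$ is a mixture of the functions
$r\mapsto e^{-tr^2}$, $t\ge0$ \citep[Chapter~7]{Wendland}. As $\phi$ is not constant,
$\phi'<0$ on $(0,\infty)$. For $r\in(0,1]$ and $1\le N\le D-1$, put $x_0:=0$,
$x_i^\pm:=e_{i+1}\pm re_1$ and $g_i:=K(e_{i+1},\cdot)-K(-e_{i+1},\cdot)$. The $g_i$ are
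orthogonal in $\cH$ and have norm at most $2$. Each $g_i$ vanishes at $x_0$ and at
$x_j^\pm$ for $j\ne i$. Thus
\[
 f_\omega:=\frac{\kappa_r}{\phi(1)-\phi(\sqrt{1+4r^2})}
 +\frac{\sum_{i=1}^N\omega_ig_i}{4\big(\phi(r)-\phi(\sqrt{4+r^2})\big)}
\]
takes the values required of a configuration. The first denominator is at least
$cr^2$ and the second is at least $c$. By \eqref{eq:kappa},
$\|f_\omega\|_\cH\le C_1(r^{-1}+\sqrt N)$. Choose $r=2C_1/B$ and
$N=\min\{D-1,\lfloor r^{-2}\rfloor\}$, and apply Lemma~\ref{lem:cube} with
$\eps=\sqrt\lambda B$.

\emph{Upper bounds.} We apply Lemma~\ref{lem:local} with $Q=\cX$, $h=1$, $E=\cH$,
$\|f\|_E^2=\lambda\|f\|_\cH^2/4$, $G=LB$ and $a_0^2=\lambda/2$. By part (i) of the lemma
and Jensen's inequality, the rule $T$ is $(\lambda,B)$-accurate. For probability
measures, $w_1\le W_1$. With $E_0=\{0\}$, condition \eqref{eq:hyp} holds for
$\Gamma=2(1+L)B/\sqrt\lambda$. This proves (i).

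For the Gaussian kernel, the functions
$(2^{|\iota|}/\iota!)^{1/2}x^\iota e^{-|x|^2}$, indexed by the multi-indices
$\iota\in\mathbb N_0^D$ with degree $|\iota|$, form an orthonormal basis of $\cH$
\citep[Theorem~4.42]{SC}. Let $E_0$ be spanned by those with $|\iota|<j$, so that
$k\le j^D$. For $g\in E_1$ and $x\in\cX$,
\[
 g(x)^2\le\|g\|_\cH^2\,e^{-2|x|^2}\sum_{i\ge j}\frac{(2|x|^2)^i}{i!}
 \le\|g\|_\cH^2\,\frac{(2D)^j}{j!} .
\]
The last factor is at most $B^{-2}$ for some $j\le C_D\log2B$. Then \eqref{eq:hyp} holds
with $\Gamma=2(1+L)/\sqrt\lambda$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Constants may now also depend on $\beta$ and, in (i), on the sequence of estimators.

(i): Clipping increases neither the error nor $\Lambda_n$, so we assume
$|\hat f_S|\le1$. Fix $t$ such that, for large $n$ and all $\rho\in\mathcal P_\beta$, the
error exceeds $t\eps_n$ with probability at most $1/32$. Put
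\[
 \eps:=2t\eps_n,\qquad m:=128\eps^2,\qquad
 B:=m^{-(1-\beta)/(2\beta)}\asymp\lambda_n^{-(1-\beta)/2}.
\]
For large $n$, take the configuration \eqref{eq:config} and the measures $\rho_\omega$
and $\xi$ from the proof of Lemma~\ref{lem:cube}. Comparison with $0$ and with
$f_\omega$ shows that for all $\tau>0$,
\[
 \min_{f\in\cH}\|f-f_\omega\|_{\rho_\omega}^2+\tau\|f\|_\cH^2
 \le\min\{m,\tau B^2\}\le m^{1-\beta}(\tau B^2)^\beta=\tau^\beta .
\]
Hence $\rho_\omega\in\mathcal P_\beta$. Let $F_\omega:=\E\hat f_S$ for
$S\sim\rho_\omega^{\otimes n}$, which is a finite average. The measure $\xi$ has mass
$64\eps^2$, so any two functions bounded by one are within $16\eps$ in $L^2(\xi)$.
Therefore $\|F_\omega-f_\omega\|_{L^2(\xi)}\le t\eps_n+16\eps/32=\eps$.

Generate samples $S$ and $S'$ by $n$ independent draws from an optimal coupling of
$\rho_\omega$ and $\rho_{\omega^i}$. By \eqref{eq:edge},
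$\E W_1(\rho_S,\rho_{S'})\le2rm/N$. By Chernoff's bound, the input marginal of $\rho_S$
dominates $\xi/2$ except with probability $\eta_n:=2N\exp(-nm/(32N))$. Thus
\[
 \|F_\omega-F_{\omega^i}\|_{L^2(\xi)}\le2\sqrt2\,\Lambda_nrm/N+16\eps\eta_n .
\]
We have $nm\asymp\lambda_n^{-\alpha}$, $N\asymp\lambda_n^{-(1-\beta)\theta}$ and
$\theta<\alpha$, so $\eta_n\sqrt N\to0$. Now \eqref{eq:enflo} gives, for large $n$,
\[
 \Lambda_n\ge c\,\frac{\sqrt N}{r\eps}\ge c\,\frac{B^\theta}{\sqrt{\lambda_n}}\ge cn^\gamma .
\]

(ii): Write $\lambda=\lambda_n$ and $\eps=\eps_n$, and put
$B:=\lambda^{-(1-\beta)/2}$. Then $\lambda B^2=\eps^2$ and $n\eps^2=\lambda^{-\alpha}\ge1$.
Let $\hat f_S:=F(\rho_S)$ with $F$ from \eqref{eq:rule}. We have shown that
$\Lambda_n\le C\Gamma_0=Cn^\gamma$, so only the rate remains to be proved.

Fix $\rho\in\mathcal P_\beta$. The function $f^*:=f_{\lambda,\rho}$ satisfies
$\|f^*\|_\cH\le B$ and $\|f^*-f_\rho\|_\rho\le\eps$. Expanding the square and using
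$\mathrm{Var}(Y|X)\le1$, we obtain
\[
 \E\,|R_{\rho_S}(f^*)-R_{\rho_S}(f_\rho)|\le\eps^2+2\eps/\sqrt n\le3\eps^2 .
\]
For a family $\ff$ define
\[
 q_\ff:=(u_\ff-y)^2-(f_\rho-y)^2,\qquad d(\ff)^2:=\|u_\ff-f_\rho\|_\rho^2+\|\ff\|^2 .
\]
Let $t$ be large, and apply \eqref{eq:basic} to $\rho_S$ and $f^*$. By Markov's
inequality, outside an event of probability $C/t^2$, almost every $\ff$ in the average
which defines $\hat f_S$ satisfies
\begin{equation}\label{eq:peel}
 d(\ff)^2\le\int q_\ff\,d(\rho-\rho_S)+t^2\eps^2/2 .
\end{equation}
We claim that
\begin{equation}\label{eq:modulus}
 Z(\tau):=\sup_{d(\ff)\le\tau}\Big|\int q_\ff\,d(\rho-\rho_S)\Big|
 \quad\text{satisfies}\quad\E Z(\tau)\le C\tau\eps\quad\text{for }\tau\ge\eps .
\end{equation}
Suppose that \eqref{eq:peel} holds and that $\tau_j/2<d(\ff)\le\tau_j:=2^jt\eps$ for some
$j\ge1$. Then $Z(\tau_j)\ge\tau_j^2/8$, which by \eqref{eq:modulus} has probability at
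most $C/(2^jt)$. Summing over $j$, with probability at least $1-C/t$ almost every $\ff$
in the average has $d(\ff)\le t\eps$. On this event $\|\hat f_S-f_\rho\|_\rho\le t\eps$
by convexity.

It remains to prove \eqref{eq:modulus}. We have $|q_\ff|\le4$,
$\|q_\ff\|_{L^2(\rho)}\le4d(\ff)$ and
$|q_\ff-q_{\ff'}|\le4\max_z\|f_z-f_z'\|_\infty$. We cover $\{\|\ff\|\le\tau\}$ at scale
$\eta$ in the last norm. Decompose $f_z=p_z+g_z$ with $p_z=\Pi_{Q_z}f_z$. The families
$(p_z)$ lie in a ball of radius $C\Gamma_0\tau$ in a space of dimension at most
$Ch^{-D}$. Their metric entropy is thus at most $Ch^{-D}\log(1+C\Gamma_0\tau/\eta)$.

The families $(g_z)$ satisfy $\sum_z|g_z|_{s,Q_z}^2\le\tau^2/\lambda$. By \eqref{eq:BH},
the rescaled function $g_z(hz+h\,\cdot)$ has an extension $v_z$ with
$\|v_z\|_{H^s(\R^D)}\le Ch^\nu|g_z|_{s,Q_z}$. Take $\psi$ equal to one on $[-1,1]^D$ and
supported in $(-2,2)^D$. Apply \eqref{eq:bumps} to the indices $z\in I$ in one residue
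class modulo $3\mathbb Z^D$. This produces a single function of $H^s$-norm at most
$C\tau/\sqrt\lambda$ which agrees with $g_z$ on $Q_z$ for every $z$ in the class. There
are $3^D$ classes, and all cubes lie in $[-3,3]^D$. By \citet{BS}, for $s>D/2$ the unit
ball of $H^s$ on a fixed cube has metric entropy at most $C\eta^{-D/s}$ in the supremum
norm. The entropy of the families $(g_z)$ is therefore at most
$C\lambda^{-\alpha}(\tau/\eta)^{2\alpha}$.

Let $N_{[\,]}(\eta)$ be the $L^2(\rho)$-bracketing number of $\{q_\ff:d(\ff)\le\tau\}$.
Since $\alpha<1$, the two entropy bounds give
\[
 \mathcal J:=\int_0^{5\tau}\sqrt{1+\log N_{[\,]}(\eta)}\,d\eta
 \le C\tau\Big(\sqrt{h^{-D}\log(2\Gamma_0)}+\lambda^{-\alpha/2}\Big)\le C\tau\sqrt n\,\eps .
\]
The last step uses $h^{-D}=\lambda^{-(1-\beta)D/(2s-1)}$ and
$(1-\beta)D/(2s-1)<\alpha$, which is equivalent to $\beta s>1/2$. For a class of
functions bounded by $4$ whose $L^2(\rho)$-norms are smaller than $5\tau$, the maximal
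inequality of \citet[Lemma~3.4.2]{VW} states that
$\sqrt n\,\E Z(\tau)\le C\mathcal J\big(1+\mathcal J/(\tau^2\sqrt n)\big)$. Hence
$\E Z(\tau)\le C\tau\eps(1+\eps/\tau)$, which proves \eqref{eq:modulus}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Auer et~al.(1995)]{AHW}
P.~Auer, M.~Herbster and M.~K. Warmuth.
Exponentially many local minima for single neurons.
In \emph{Advances in Neural Information Processing Systems 8}, 1995.

\bibitem[Bing et~al.(2025)]{BHW}
X.~Bing, X.~He and C.~Wang.
Kernel ridge regression with predicted feature inputs and applications to
factor-based nonparametric regression. arXiv:2505.20022, 2025.

\bibitem[Birman and Solomyak(1967)]{BS}
M.~Sh. Birman and M.~Z. Solomyak.
Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$.
\emph{Mathematics of the USSR-Sbornik}, 2:295--317, 1967.

\bibitem[Bousquet and Elisseeff(2002)]{BE}
O.~Bousquet and A.~Elisseeff. Stability and generalization.
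\emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Chakraborty et~al.(2026)]{CLB}
A.~Chakraborty, Y.~Luo and R.~F. Barber.
Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.

\bibitem[Chao and Dobriban(2023)]{CD}
P.~Chao and E.~Dobriban.
Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853, 2023.

\bibitem[Christmann et~al.(2018)]{CXZ}
A.~Christmann, D.~Xiang and D.-X. Zhou. Total stability of kernel methods.
\emph{Neurocomputing}, 289:101--118, 2018.

\bibitem[Cohen et~al.(2022)]{CDPW}
A.~Cohen, R.~DeVore, G.~Petrova and P.~Wojtaszczyk.
Optimal stable nonlinear approximation.
\emph{Foundations of Computational Mathematics}, 22:607--648, 2022.

\bibitem[Dupont and Scott(1980)]{DS}
T.~Dupont and R.~Scott. Polynomial approximation of functions in Sobolev spaces.
\emph{Mathematics of Computation}, 34:441--463, 1980.

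\bibitem[Eckstein et~al.(2023)]{EIT}
S.~Eckstein, A.~Iske and M.~Trabs.
Dimensionality reduction and Wasserstein stability for kernel regression.
\emph{Journal of Machine Learning Research}, 24(334):1--35, 2023. arXiv:2203.09347.

\bibitem[Enflo(1969)]{Enflo}
P.~Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces.
\emph{Arkiv f\"or Matematik}, 8:103--105, 1969.

\bibitem[Kumabe and Yoshida(2023)]{KY}
S.~Kumabe and Y.~Yoshida. Lipschitz continuous algorithms for graph problems.
In \emph{IEEE Symposium on Foundations of Computer Science}, 2023.

\bibitem[McSherry and Talwar(2007)]{MT}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy.
In \emph{IEEE Symposium on Foundations of Computer Science}, 2007.

\bibitem[Meister and Steinwart(2016)]{MS}
M.~Meister and I.~Steinwart. Optimal learning rates for localized SVMs.
\emph{Journal of Machine Learning Research}, 17(194):1--44, 2016.

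\bibitem[Nietert and Kuhn(2026)]{NK}
S.~Nietert and D.~Kuhn. Regret-optimal Wasserstein-robust linear regression.
arXiv:2610.42109, 2026.

\bibitem[Steinwart and Christmann(2008)]{SC}
I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem[Steinwart et~al.(2009)]{SHS}
I.~Steinwart, D.~Hush and C.~Scovel.
Optimal rates for regularized least squares regression.
In \emph{Conference on Learning Theory}, 2009.

\bibitem[van der Vaart and Wellner(1996)]{VW}
A.~W. van der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Wendland(2004)]{Wendland}
H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.

\end{thebibliography}
\end{document}
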